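# Generic Identifiability of Correlation Tensor Decomposition: The Exact Bound for Large Square Images

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Correlation tensor decomposition explains the correlations between pixels by $R$ components $\boldsymbol a\circ\boldsymbol b\circ\boldsymbol a\circ\boldsymbol b$ and leaves the diagonal free. For $L\times L$ images, its original uniqueness condition requires $R\le L$. We prove that, for every $L\ge30$, a generic decomposition is unique if and only if $R<L^2(L-1)(L+3)/(8L-4)$. For $m\times n$ images with $4\le m\le n$ and $n\ge30$, we determine the dimension of the model at every rank, with or without the diagonal, and decide generic identifiability at all ranks but one. This proves the Abo–Brambilla conjecture on defective Segre–Veronese varieties in bidegree $(2,2)$ for all but finitely many formats. For cubic arrays of any order with side at least 30, we obtain generic identifiability at every rank strictly below the parameter count. The proofs use no computer calculation.

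**KEYWORDS:** Biquadratic form; Factor analysis; Identifiability; Secant variety; Spatial correlation; Tensor decomposition

## 1. Introduction

In multimodal imaging, a weak signal may be easier to see in the correlations between pixels than in their intensities. Motivated by breast cancer images, Deng, Tang, and Qu (2021) arranged these correlations in a fourth-order tensor and decomposed its off-diagonal part into semi-symmetric components. The components are combined into a feature map that locates tumor-associated microvesicles.

This interpretation requires the correlations to determine the components. Proposition 1 of Deng, Tang, and Qu (2021) assumes factor matrices of full column rank, which allows at most $L$ components in an $L\times L$ image. A parameter count leaves room for about $L^3/8$. This article asks exactly how many components an image of a given resolution can carry.

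In ordinary factor analysis, the corresponding count is the bound of Ledermann (1937). Bekker and ten Berge (1997) proved that the noise variances are generically identifiable strictly below it. The loadings themselves are determined only up to rotation, whereas the imaging application needs the individual components.

For tensors, a parameter count can give the wrong answer, and the format is then called *defective*. Alexander and Hirschowitz (1995) classified the defective formats of symmetric tensors. Abo and Brambilla (2013) conjectured a classification for tensors with two symmetric groups of indices. Galuppi and Oneto (2022) proved it when both groups contain at least three indices, and Abo et al. (2024) extended this to any number of groups. Correlation tensors belong to the open case of two indices in each group. There the conjecture says that an $m\times n$ format with $2\le m\le n$ is defective only if $m\le3$ or $(m,n)$ is $(4,4)$ or $(4,5)$.

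The closest earlier result known to us is due to Taveira Blomenhofer and Casarotti (2023). When the diagonal is observed, it gives the expected dimension outside a window of about $2(m+n)$ ranks around the parameter count. Together with Massarenti and Mella (2024), it gives identifiability below that window. It does not decide whether a format is defective. It also requires the ambient space to be an irreducible representation, and deleting the diagonal destroys that structure.

We close the window for $4\le m\le n$ and $n\ge30$, both with and without the diagonal. For square images of side at least 30, we further prove generic identifiability at every rank below the count, including the last one. We obtain the same conclusions for cubic voxel arrays of side at least 30. Deng, Tang, and Qu (2021) proposed the voxel model for future study.

The proof builds the image one row at a time. Its starting point is the three-row format. This format is defective, but it admits independent components that fill all but six dimensions, or twelve without the diagonal. A fourth row absorbs this remainder, and later rows preserve the exact count.

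Section 2 gives notation and two cited criteria. Section 3 develops the row-by-row construction, Section 4 states the main results, and Section 5 discusses their limits. The proofs are in the Supplementary Materials.

## 2. Notation and Background

Consider arrays of format $L_1\times\cdots\times L_K$. A *component* is a rank-one array $v=\boldsymbol a_1\circ\cdots\circ\boldsymbol a_K$. It has
$$D=L_1+\cdots+L_K-K+1$$
free parameters. We work over $\mathbb C$ unless stated otherwise. A property holds for *general*, or *generic*, parameters if it holds on a nonempty Zariski-open set. It then holds for Lebesgue-almost all real factor vectors. Coordinate vectors are written $\mathbf e_i$.

Let $V$ be a vector space of multihomogeneous forms on $\mathbb P=\prod_j\mathbb P^{L_j-1}$. A *double point* at $p\in\mathbb P$ is the set of $D$ linear conditions that a form and its first derivatives vanish at $p$. A form satisfying them is *singular* at $p$. It has a *node* at $p$ if, in addition, its Hessian in an affine chart is invertible.

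We call $V$ *$s$-nodal* if $s$ general double points are independent on $V$ and some solution has a node at one of them. The solutions then form a vector bundle over an irreducible space of configurations. By symmetry, a general solution has nodes at all $s$ points. An $s$-nodal space is also $s'$-nodal for $1\le s'\le s$.

Let $X\subset\mathbb P^{N-1}$ be an irreducible variety of dimension $D-1$ that lies in no hyperplane. Its secant variety $\sigma_s(X)$ is the closure of the union of the spans of $s$ points of $X$. The variety is *defective* if $\dim\sigma_s(X)<\min(sD,N)-1$ for some $s$. It is *$s$-identifiable* if a general point of $\sigma_s(X)$ lies in the span of exactly one set of $s$ points of $X$. We use two published criteria.

**Fact 1** (Chiantini and Ciliberto 2002, 2006). Let $sD<N$. Suppose that a general hyperplane tangent to $X$ at $s$ general points cuts a section having an isolated singularity at each of these points. Then $X$ is $s$-identifiable.

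**Fact 2** (Massarenti and Mella 2024, Theorem 1.5). Suppose that $(s+1)D\le N$, that $\dim\sigma_{s+1}(X)=(s+1)D-1$, and that the Gauss map of $X$ is generically finite. Then $X$ is $s$-identifiable.

## 3. Methodology

### 3.1. Correlation Tensors and Interpolation

Index the pixels by $\alpha$ and $\beta$. The model is
$$\mathcal C_{\alpha\beta}=\sum_{r=1}^R v^{(r)}_\alpha v^{(r)}_\beta\qquad\text{for }\alpha\ne\beta. \tag{1}$$
For $K=2$ and $v^{(r)}=\boldsymbol a^{(r)}\circ\boldsymbol b^{(r)}$, this is the model of Deng, Tang, and Qu (2021). Their latent feature is $F=\sum_r|v^{(r)}|$, with absolute values taken entrywise. The noise variance of pixel $\alpha$ is $1-\sum_r(v^{(r)}_\alpha)^2$.

We set $\delta=1$ for model (1), and $\delta=0$ for the version in which the sums with $\alpha=\beta$ are also observed. Let $\Phi_\delta$ map the factor vectors to the observed sums.

**Definition 1.** The model is *generically identifiable at rank $R$* if, for generic factors, any $R$ components with the same observed sums agree with the true ones up to order and signs. The competing components may be complex or zero.

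Let $V$ be the space of forms of degree two in each of the $K$ vector variables. When $\delta=1$, we omit the diagonal monomials, which for images are $x_p^2y_q^2$. The dimension of $V$ is
$$N=\prod_{j=1}^K\binom{L_j+1}{2}-\delta\prod_{j=1}^K L_j. \tag{2}$$

The observed sums are the values of the functional $f\mapsto\sum_r f(\boldsymbol a_1^{(r)},\ldots,\boldsymbol a_K^{(r)})$ on the monomials of $V$. A form therefore annihilates the image of the Jacobian of $\Phi_\delta$ exactly when it is singular at the $R$ points defined by the components. Hence the generic rank of the Jacobian is the number of conditions that $R$ general double points impose on $V$. This is Terracini's lemma.

### 3.2. Adding One Row

Let the first side length be a variable $m$. Let $Y$ be the product of the other projective spaces, and write $\dim Y=n-1$. Let $W$ be the space of forms of degree two in each variable of $Y$. Let $W^\circ\subseteq W$ omit the diagonal monomials when $\delta=1$, and equal $W$ otherwise. Put $k=\dim W$ and $c=k-\dim W^\circ$. For $m\times n$ images, $k=n(n+1)/2$ and $c=\delta n$.

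Write $V_m$, $N_m$ and $D_m$ for the corresponding $V$, $N$ and $D$. Then $N_m=\binom{m+1}2k-mc$, $D_m=m+n-1$, and
$$V_m=V_{m-1}\oplus x_mU_m,\qquad U_m=\Big\{\sum_{i=1}^m x_iQ_i:\ Q_i\in W,\ Q_m\in W^\circ\Big\}.$$
Let $H$ be the hypersurface $x_m=0$.

**Proposition 1.** Let $m\ge2$ and $D=D_m$. Suppose that $s_0$ general double points of $H$ are independent on $V_{m-1}$. Put $\tau=N_{m-1}-s_0(D-1)$ and $s=s_0+u$, and assume the following.

- **(A1)** We have $u>\tau$, and no nonzero member of $W^\circ$ is singular at $u-\tau$ general points of $Y$.
- **(A2)** A set of $u$ double points of $\mathbb P$, with $\tau$ at general points of $H$ and the others at general points, is independent on $U_m$.

Then $s$ general double points impose $\min(sD,N_m)$ conditions on $V_m$. If also $sD<N_m$, and some solution in (A2) has a node at one of the points off $H$, then $V_m$ is $s$-nodal.

The dimension statement is a form of the differential Horace method of Alexander and Hirschowitz (1995), which Abo and Brambilla (2013) applied to products of projective spaces. Tracking singularities through such a degeneration follows Mella (2006).

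Since $N_m-N_{m-1}=mk-c$, the number of dimensions left over in (A2) is
$$mk-c-uD=s_0-\tau-(sD-N_m). \tag{3}$$
This is close to $s_0$. An approximate result for $U_m$ can therefore give an exact result for $V_m$, a principle also used by Abo et al. (2024).

### 3.3. The Initial and Residual Systems

The next two propositions concern images, so $Y=\mathbb P^{n-1}$.

**Proposition 2.** For $n\ge3$, a set of $3(n-1-\delta)$ general double points is independent on $V_3$. It leaves $6+6\delta$ dimensions.

**Proposition 3.** Let $n\ge7$, $4\le m\le n+1$, $u\ge3n/2$ and $0\le\tau\le u-n$. Here $c$ may be any integer with $0\le c\le n+1$. Assume one of the following:

1. $m\ne5$ and $mk-c-u(m+n-1)\ge(m-3)(n-1)$;
2. $m=5$, $c=\delta n$ and $u\le\lceil5n/2\rceil-9-\delta$.

On the space of all forms $\sum_{i\le m}x_iQ_i(y)$ with quadratic $Q_i$, impose $u$ double points, $\tau$ of them at general points of $H$ and the others at general points. Require also that $Q_m$ vanish at $c$ general points. All these conditions are independent.

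Any $n$ general points of $\mathbb P^{n-1}$ can be taken as the coordinate points. Thus Proposition 3 with $c=\delta n$ gives (A2).

The proofs use three known devices. Splitting a linear factor follows Abo, Ottaviani, and Peterson (2009). Placing groups of points on subspaces follows Brambilla and Ottaviani (2008) and Abo and Brambilla (2009). The commutator in Lemma 3 is of the kind introduced by Strassen (1983).

## 4. Theoretical Result

We consider two classes of formats.

- **(F1)** Images of size $m\times n$, with $4\le m\le n$ and $n\ge30$.
- **(F2)** Arrays with $K\ge2$ modes, all of the same length $L\ge30$.

### 4.1. Dimension of the Model

**Theorem 1.** Assume (F1) or (F2), and let $\delta\in\{0,1\}$. For every $R$, the Jacobian of $\Phi_\delta$ has generic rank $\min(RD,N)$.

Each component thus contributes all its parameters until the ambient space is filled. For images with $\delta=0$, the variety in question is the Segre–Veronese embedding of $\mathbb P^{m-1}\times\mathbb P^{n-1}$ in bidegree $(2,2)$.

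**Corollary 1.** Let $2\le m\le n$ and $n\ge30$. This variety is defective if and only if $m\le3$. For $m\ge4$, a general complex biquadratic form is a sum of
$$\left\lceil\frac{m(m+1)n(n+1)}{4(m+n-1)}\right\rceil$$
terms $(\boldsymbol a^Tx)^2(\boldsymbol b^Ty)^2$, and of no fewer.

### 4.2. Identifiability

**Theorem 2.** Let $\delta\in\{0,1\}$.

1. Under (F2), the model is generically identifiable whenever $RD<N$.
2. Under (F1), it is generically identifiable whenever $(R+1)D\le N$.
3. Under (F1) or (F2), let $RD>N$. Then almost every real decomposition lies in a continuum of distinct real decompositions with the same observed sums. If $\delta=1$, the noise variances vary along this continuum.

For square images of side at least 30, the equality $RD=N$ never occurs. The answer is then complete.

**Corollary 2.** For $L\times L$ images with $L\ge30$, model (1) is generically identifiable at rank $R$ if and only if
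$$R<\frac{L^2(L-1)(L+3)}{4(2L-1)}. \tag{4}$$
The same condition is necessary and sufficient for generic identifiability of the noise variances.

For $L=30$, $100$ and $200$, the largest identifiable ranks are $3{,}649$, $128{,}103$ and $1{,}012{,}456$. The last size is that of the image segments in Deng, Tang, and Qu (2021), where full column rank allows 200 components.

### 4.3. Consistency of the Latent Feature

Let $\Theta$ be the set of $R$-tuples of real components with $\sum_r(v^{(r)}_\alpha)^2\le1$ at every pixel. Given $M$ images, let $\bar{\mathcal C}$ be the tensor of their sample second moments.

**Corollary 3.** Fix $L\ge30$ and $R$ satisfying (4). Suppose the images are iid, with mean zero, unit variances and finite fourth moments. Suppose (1) holds for generic components in $\Theta$. Then any least-squares fit over $\Theta$ to the off-diagonal entries of $\bar{\mathcal C}$ recovers the components, up to order and signs, with error $O_p(M^{-1/2})$. In particular, $\hat F-F=O_p(M^{-1/2})$.

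## 5. Discussion

For square images of side at least 30, the parameter count is the only obstruction to generic identifiability. Deleting the diagonal costs exactly the $L^2$ equations that it removes.

Three kinds of cases remain undecided. We do not treat the formats $4\le m\le n\le29$, so the Abo–Brambilla conjecture in bidegree $(2,2)$ is reduced to a finite computation that we have not carried out. For nonsquare images under (F1), we prove only local uniqueness at the single rank $\lfloor N/D\rfloor$. The same holds for arrays under (F2) when $RD=N$.

The results concern generic factors. Factors supported on small blocks form a special family, to which the theorems need not apply. Corollary 3 holds at a fixed resolution and does not control how its constant depends on $L$. We also give no efficient algorithm near the bound (4).

## Supplementary Materials

### S1. General Points

**Lemma 1.**

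(a) Let a system of linear conditions vary algebraically over an irreducible parameter space. Its general rank is at least its rank at any special parameter. Suppose that at some parameter the conditions are independent and a solution has a node at one of the prescribed double points. Then the same holds at a general parameter.

(b) Let $\Lambda$ be a finite-dimensional space of forms, no nonzero member of which vanishes on an irreducible variety $Z$. Then $t$ general points of $Z$ impose $\min(t,\dim\Lambda)$ conditions. If $t<\dim\Lambda$, the solution space meets any given nonempty Zariski-open set $\Omega\subseteq\Lambda$.

*Proof.* (a) Rank is lower semicontinuous. Where the conditions are independent, the solutions form a vector bundle, on which having a node is an open condition.

(b) Choose the points one at a time. If $\Lambda\ne0$, a general point cuts out a hyperplane of $\Lambda$. The complement of $\Omega$ contains only finitely many hyperplanes. If $\dim\Lambda\ge2$, each of them contains a nonzero form, so it is cut out only by points in a proper closed subset of $Z$. Hence the hyperplane of a general point meets $\Omega$, and we continue inside it. ∎

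We repeatedly use the fact that finitely many nonempty open conditions on an irreducible space hold simultaneously.

### S2. Proof of Proposition 1

For $\epsilon\ne0$, write a member of $V_m$ as $f=\epsilon^3f_0+x_mG$, with $f_0\in V_{m-1}$ and $G\in U_m$. Use an affine chart $(\zeta,t)$, where $\zeta$ are coordinates on $H$ and $t=x_m$. Then
$$G=f_1(\zeta)+tf_2(\zeta),\qquad f=\epsilon^3f_0+tf_1+t^2f_2.$$
Impose double points of three kinds.

1. At $s_0$ general points $p_i\in H$, the conditions say that $f_0$ is singular at $p_i$ and $G(p_i)=0$.
2. At $\tau$ points $(q_j,\epsilon^2)$, with $q_j\in H$ general, they say that $\epsilon^{-2}f=\epsilon f_0+f_1+\epsilon^2f_2$ and its $\zeta$-gradient vanish at $q_j$, and that $\epsilon^{-3}(f-t\,\partial_tf)=f_0-\epsilon f_2$ vanishes at $q_j$.
3. At $u-\tau$ general points off $H$, they say that $\epsilon^3f_0+x_mG$ is singular.

These are $sD$ linear equations in $(f_0,G)$ with coefficients polynomial in $\epsilon$. Set $\epsilon=0$. Then $f_0$ is singular at the $p_i$ and vanishes at the $\tau$ general points $q_j$, so $f_0=0$.

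Let $\Lambda$ be the space of $G\in U_m$ that are singular at the points of the third kind and whose restrictions to $H$ are singular at the $q_j$. These conditions are part of those in (A2). Hence, by (3),
$$\dim\Lambda=mk-c-uD+\tau=N_m-sD+s_0.$$
A member of $\Lambda$ that vanishes on $H$ has the form $x_mQ$, where $Q\in W^\circ$ is singular at $u-\tau$ general points. By (A1), it is zero.

By Lemma 1(b), the remaining equations $G(p_i)=0$ leave $\max(N_m-sD,0)$ dimensions. The system therefore has maximal rank at $\epsilon=0$, and hence for small $\epsilon\neq0$. Lemma 1(a) proves the first assertion.

For the second, a nonempty open subset of $\Lambda$ has a node at a fixed point $p$ of the third kind. Since $s_0<\dim\Lambda$, Lemma 1(b) gives such a $G$ that also vanishes at all the $p_i$. Then $x_mG$ has a node at $p$. The equations are independent at $\epsilon=0$, so $(0,G)$ extends continuously to solutions for small $\epsilon$. The node persists, and Lemma 1(a) finishes the proof. ∎

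### S3. Pencils and Nets of Quadrics

In Sections S3–S7, $k=n(n+1)/2$. Let $G(x,y)$ be linear in $x$ and quadratic in $y\in\mathbb C^n$. The *fibre* over $b$ is the set of conditions $G(\cdot,b)=0$. A double point at $(a,b)$ consists of this fibre together with $\nabla_yG(a,b)=0$.

**Lemma 2.** Let $G=x_1Q_1+x_2Q_2$. Let $2\le v\le n$, $h=n-v$ and $w\ge0$, and suppose $\sigma=h(n+1)-2w\ge0$. Then $v$ general double points and $w$ general fibres are independent. They remain independent if we also require $Q_2$ to vanish at $c\le\min(\sigma,vh)$ general points.

*Proof.* Take the double points at $(a_r,\mathbf e_r)$, with the $a_r$ pairwise nonproportional. Write $y=(y_1,\ldots,y_v,z)$ with $z\in\mathbb C^h$. The coefficient of $y_r^2$ must be zero, and the coefficient of every other monomial containing $y_r$ must vanish at $a_r$. The solutions are therefore
$$G=\sum_{r=1}^v\sum_{j=1}^h\gamma_{rj}\,\ell_r(x)\,y_rz_j+x_1q_1(z)+x_2q_2(z),$$
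where $\ell_r$ is a fixed nonzero linear form vanishing at $a_r$, and $q_1,q_2$ are quadrics. Their dimension is $h(n+1)=2k-v(n+1)$, so the double points are independent.

We now exhibit $\lfloor h(n+1)/2\rfloor$ fibres, each of which removes two further dimensions. First, $\binom{h+1}2$ general fibres in the $z$-space force $q_1=q_2=0$. Let $\mathbf f_j$ be the coordinate vectors of that space. For $r\ne r'$, the fibre over $\mathbf e_r+\mathbf e_{r'}+\mathbf f_j$ then forces $\gamma_{rj}=\gamma_{r'j}=0$. If $v$ is even, pairing the indices $r$ completes the construction.

If $v$ is odd, pair the indices $4,\ldots,v$ in this way. For the indices $1,2,3$, take the columns two at a time. The fibres over
$$\mathbf e_1+\mathbf e_2+\mathbf f_j,\qquad \mathbf e_2+\mathbf e_3+\mathbf f_{j'},\qquad \mathbf e_1+\mathbf e_3+\mathbf f_j+\mathbf f_{j'}$$
remove all six coefficients in columns $j$ and $j'$. If one column is left, a further fibre removes two of its coefficients. This proves the first assertion.

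Return to a general configuration, whose solution space has dimension $\sigma$. A solution with $Q_2=0$ is given by a quadric $Q_1$ that is singular at $v$ general points and vanishes at $w$ others. Such quadrics form a space of dimension
$$\max\Big\{\tbinom{h+1}2-w,\,0\Big\}=\max\{(\sigma-vh)/2,\,0\}.$$
The possible $Q_2$ thus form a space of dimension $\min\{\sigma,(\sigma+vh)/2\}\ge c$. Apply Lemma 1(b). ∎

**Lemma 3.** Let $x\in\mathbb C^3$ and $0\le2g<n$. Then $3g$ general double points and $k-g(n+2)$ general fibres are independent.

*Proof.* There are $3k$ conditions on a space of dimension $3k$. It suffices to find a configuration that forces $G=0$. Write $\mathbb C^n=Z\oplus Y_1\oplus\cdots\oplus Y_g$, with $\dim Y_i=2$ and $\dim Z=h\ge1$. The number of fibres equals $\binom{h+1}2+g(h-1)$.

Place $\binom{h+1}2$ general fibres in $Z$, so that $G$ vanishes on $\mathbb C^3\times Z$. For each $i$, place $h-1$ general fibres in $Z\oplus Y_i$ and three general double points $(a_r,b_r)$ in $\mathbb C^3\times(Z\oplus Y_i)$.

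The restriction of $G(a_r,\cdot)$ to $Z\oplus Y_i$ is singular at $b_r$ and vanishes on $Z$. Such quadrics descend to the quotient by $b_r$ and vanish on a hyperplane there, so they form a space of dimension $h+1$. The restriction also vanishes at $h+1$ further general points: those of the fibres and of the other two double points. Hence it is zero. The $a_r$ form a basis, so $G$ vanishes on $\mathbb C^3\times(Z\oplus Y_i)$.

It follows that $G=\sum_{i<j}G_{ij}$, with $G_{ij}$ trilinear on $\mathbb C^3\times Y_i\times Y_j$. Represent $G_{ij}$ by row vectors $\varphi_{11},\varphi_{12},\varphi_{21},\varphi_{22}$ of length three. Scale the $Y_i$-part of $b_r$ to be $(1,-\lambda_r)$, and let $M_i$ be the matrix with eigenpairs $(\lambda_r,a_r)$. This is a general $3\times3$ matrix.

The derivatives along $Y_j$ at the points of group $i$, and along $Y_i$ at the points of group $j$, give
$$\varphi_{1l}=\varphi_{2l}M_i,\qquad \varphi_{l1}=\varphi_{l2}M_j\qquad(l=1,2).$$
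Thus $\varphi_{22}(M_iM_j-M_jM_i)=0$. A general commutator is invertible, as $\operatorname{diag}(0,1,2)$ and a cyclic permutation matrix show. Hence $G_{ij}=0$. ∎

### S4. Proof of Proposition 2

Let $h=1+\delta$, and let $Z$ be the span of the last $h$ coordinate vectors of $\mathbb C^n$. For each $i\le n-h$, place three general double points in $\mathbb C^3\times Z_i$, where $Z_i=Z+\mathbb C\mathbf e_i$.

The restrictions of members of $V_3$ to $\mathbb C^3\times Z$ form a space of dimension $6+6\delta$, which equals $N_3-3(n-h)(n+2)$. It therefore suffices to show that a solution $f$ vanishing on $\mathbb C^3\times Z$ is zero.

On $\mathbb C^3\times Z_i$ we have $f=y_iG$, where $G$ is quadratic in $x$, linear in $y$, and singular at three general points. If $\delta=0$, then $\dim Z_i=2$. Lemma 2, with $n=v=3$ and the variables exchanged, gives $G=0$.

If $\delta=1$, choose coordinates $(x',y')$ on $\mathbb C^3\times Z_i$ in which the three points are $(\mathbf e_r,\mathbf e_r)$. Then
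$$G=\gamma_1y_1'x_2'x_3'+\gamma_2y_2'x_1'x_3'+\gamma_3y_3'x_1'x_2'.$$
Since $f$ omits the three monomials $x_p^2y_i^2$, the form $G$ vanishes at three further points. In the new coordinates these have general $x'$-parts and a common general $y'$-part. Hence $G=0$ again.

In both cases, $f=\sum_{i<j\le n-h}y_iy_jq_{ij}(x)$ with conics $q_{ij}$. Differentiating in $y_j$ and in $y_i$ shows that $q_{ij}$ vanishes at the six general $x$-points of groups $i$ and $j$. Thus $q_{ij}=0$. ∎

### S5. Proof of Proposition 3

Put $\xi=(k-u)/(n-1)$. Since $u\ge3n/2$, we have $2\xi<n-1$. In case 1, $\xi\ge k/(m+n-1)\ge2$. In case 2,
$$\xi\ge\frac{n-3}2+\frac7{n-1}\ge2. \tag{5}$$

Divide the coordinates of $x$ into blocks of size two, with one block of size three if $m$ is odd. Let the last block be $\{m-1,m\}$. Give each block a capacity $v$:

- $v=\lfloor2\xi-c/(n-1)\rfloor$ for the last block;
- $v=\lfloor2\xi\rfloor$ for every other block of size two;
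- $v=3\lfloor\xi\rfloor$ for the block of size three.

Each capacity is less than $u$, and those of the blocks of size two lie between $2$ and $n-2$.

*The total capacity is at least $u$.* In case 1, the total before rounding is $m\xi-c/(n-1)\ge u+m-3$. Rounding loses less than $m/2$ for even $m$, and less than $(m+3)/2$ for odd $m\ge7$. Both bounds are at most $m-2$, so the total is an integer greater than $u-1$. In case 2, (5) shows that the total is at least
$$n-3-\delta+3\lfloor(n-3)/2\rfloor\ge\lceil5n/2\rceil-9-\delta\ge u.$$

Distribute the $u$ points $(a,b)$ among the blocks within these capacities. Take $b$ general, and take $a$ general among the vectors supported on its block. All points outside the last block lie on $H$, and there are at least $u-n\ge\tau$ of them. This configuration is therefore a specialization of the one in the proposition.

The conditions now separate by blocks. A point imposes a double point on its own block and a fibre on every other block. The conditions on a block of capacity $v$ are thus part of a system of $v$ general double points and $u-v$ general fibres.

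For a block of size two, Lemma 2 applies with $\sigma=(n-1)(2\xi-v)\ge0$. For the last block we have $\sigma\ge c$ and $v(n-v)\ge2(n-2)\ge c$, so the extra conditions on $Q_m$ are covered as well. For the block of size three, Lemma 3 applies with $g=\lfloor\xi\rfloor$, because $g\le\xi$ means $u-3g\le k-g(n+2)$. ∎

### S6. Proof of Theorem 1 Under (F1)

Fix $n\ge30$ and put $\theta_m=N_m/D_m$. It suffices to treat $s=\lfloor\theta_m\rfloor$ and $s=\lceil\theta_m\rceil$, since other ranks follow by removing or adding points.

We use induction on $m\le n$, applying Proposition 1 with $s_0=\lfloor\theta_{m-1}\rfloor$. Proposition 2 starts the induction, because $\lfloor\theta_3\rfloor=3(n-1-\delta)$. Throughout, $\tau\le D-2$ and $sD-N_m\le D-1$.

No nonzero quadric in $n$ variables is singular at $n$ general points. Hence (A1) follows from $u\ge n+\tau$, which is among the hypotheses of Proposition 3. It remains to verify those hypotheses. Division gives
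$$\theta_4=5n-10-4\delta+\frac{30+12\delta}{n+3},\qquad \theta_5=\frac{15(n-3)}2-5\delta+\frac{90+20\delta}{n+4}. \tag{6}$$

*The case $m=4$.* Here $\tau=6+6\delta$ and $u\ge2n-7-\delta$. Thus $u\ge n+\tau$ and $u\ge3n/2$. By (3),
$$mk-c-uD\ge2n-11-9\delta\ge n-1.$$

*The lower bound on $u$ for $m\ge5$.* Put $\omega=mk/\{2D(D-1)\}$. For $m=5$,
$$\omega=\frac{5n(n+1)}{4(n+3)(n+4)}\ge\frac{4650}{4488}>1.03.$$
For $6\le m\le n$, we have $\omega\ge mn^2/\{4(m+n)^2\}$. This expression increases in both $m$ and $n$ on that range, so it is at least its value $25/24>1.03$ at $(6,30)$.

The definitions give
$$(m-1)(\omega D-1)\le\theta_{m-1}\le(m-1)\omega D. \tag{7}$$
Since $D(\theta_m-\theta_{m-1})=mk-c-\theta_{m-1}$, we obtain
$$\theta_m-\theta_{m-1}\ge\omega(2n+m-3)-1\ge2n+m-3.$$
Hence $u\ge2n+m-3=n+D-2\ge n+\tau$, and $u\ge3n/2$.

*The remaining condition for $m=5$.* Since $110/(n+4)\le7/2$, (6) gives
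$$u\le\lceil\theta_5\rceil-\lfloor\theta_4\rfloor\le\lceil5n/2\rceil-9-\delta.$$

*The remaining condition for $m\ge6$.* By (7), $s_0\ge(m-1)(D-1)$. Then (3) gives
$$mk-c-uD\ge(m-3)(D-1)\ge(m-3)(n-1).$$
This completes the induction. ∎

### S7. Nodes for Square Images

**Lemma 4.** For $m=n\ge30$, the number $D$ does not divide $N$, and $V$ is $s$-nodal whenever $sD<N$.

*Proof.* We have $2n=D+1$. Thus $64N=(D+1)^2(D-1)(D+7)$ if $\delta=1$, and $64N=(D+1)^2(D+3)^2$ if $\delta=0$. These are congruent to $-7$ and $9$ modulo $D$. Since $D\ge59$, it does not divide $N$.

Consider the last step of Section S6 with $s=\lfloor\theta_n\rfloor$. By Proposition 1, it suffices to find a solution in (A2) with a node off $H$. As in Proposition 3, regard the omitted monomials as $c=\delta n$ general vanishing conditions on $Q_m$. By Lemma 1(a), we may specialize the points, provided that the conditions stay independent.

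Write $y=(y',\eta)$ and
$$G=G'(x,y')+\eta B(x,y')+\eta^2\gamma(x).$$
Put one double point at $p=(\mathbf e_m,\mathbf e_n)$. Put the other $u-1$ double points, and the $c$ extra points, in general position on $\eta=0$, keeping $\tau$ of the double points on $H$. The conditions separate as follows.

1. The point $p$ imposes $\gamma=0$ and $B(\mathbf e_m,\cdot)=0$. Thus $B$ is a bilinear form on $\mathbb C^{n-1}\times\mathbb C^{n-1}$.
2. This bilinear form vanishes at $u-1$ general points.
3. The form $G'$ satisfies the conditions of Proposition 3, with $n-1$ and $u-1$ in place of $n$ and $u$.

Since $u\le mk/D\le k<(n-1)^2$, Lemma 1(b) shows that the second group is independent and has an invertible solution $B$.

For the third group, $\omega\ge n/16\ge3/2$, so (7) gives $s_0\ge3(n-1)^2$. By (3),
$$m(k-n)-c-(u-1)(D-1)\ge s_0-n^2\ge(n-3)(n-2).$$
This is case 1 of Proposition 3. Its other hypotheses follow from $c\le n$, $u\ge3n-3$ and $\tau\le u-n$.

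All the conditions are therefore independent. The form $G=\eta B$ is a solution. In the chart $x_m=\eta=1$ it is a nondegenerate quadratic form centered at $p$, so it has a node there. ∎

### S8. Proof of Theorem 1 Under (F2)

We prove two statements together by induction on $K$: general double points have maximal rank on $V$, and $V$ is $s$-nodal whenever $sD<N$. Sections S6 and S7 give the case $K=2$.

Let $K\ge3$. In the notation of Section 3.2,
$$n=(K-1)(L-1)+1,\qquad k=\tbinom{L+1}2^{K-1},\qquad c=\delta L^{K-1}.$$
Both statements hold for $W^\circ\cong V_1$. We use induction on $m=2,\ldots,L$, with $s_0=\lfloor N_{m-1}/(D-1)\rfloor$. It suffices to treat those $s$ with $|sD-N_m|\le D$.

Put $k^\circ=k-c$. We have $k^\circ\ge(L/2)^{K-1}L^{K-1}$ and $D\le KL$. For $L\ge30$ and $K\ge3$, we also have $(L/2)^{K-1}\ge2KL$ and $L^{K-1}\ge6KL+1$. Hence
$$k^\circ/D\ge2L^{K-1}\ge c+6D+1. \tag{8}$$
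By (3),
$$mk-c-s_0-D\le uD\le mk-c-s_0+2D. \tag{9}$$

*Verification of (A1).* Since $D-1\ge3(m-1)$, we have $s_0\le mk/6$. Now (9), $m/D\ge2/(n+1)$ and (8) give
$$u\ge\frac{5mk^\circ}{6D}-1\ge\frac{3k^\circ}{2n}-1\ge\lceil k^\circ/n\rceil+\tau. \tag{10}$$
The induction hypothesis on $W^\circ$ gives (A1).

*Verification of (A2).* Let $g=\lfloor k^\circ/D\rfloor-1$. Since $N_{m-1}\ge(m-1)k^\circ$, (8) gives
$$s_0\ge(m-1)(c+6D)\ge(m-1)c+2(m+1)D.$$
By (9), $uD\le m(k^\circ-2D)\le mgD$. Thus $u\le mg$, and (10) gives $\tau\le(m-1)g$.

For each $i\le m$, place $g$ double points $(\mathbf e_i,b)$ with general $b\in Y$. Of these points, $(m-1)g$ lie on $H$. Restrict attention to forms $G=\sum_ix_iQ_i$ with every $Q_i\in W^\circ$. Each $Q_i$ receives $g$ general double points and $(m-1)g$ general simple points, which make $gD<k^\circ$ conditions. They are independent by the induction hypothesis and Lemma 1(b). Discarding points and applying Lemma 1(a) proves (A2).

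*A node.* Fix one of the points $(\mathbf e_m,b)$, and retain it when discarding. By the induction hypothesis and Lemma 1(b), we can choose $Q_m$ with invertible Hessian $C$ at $b$. Since $gD+n\le k^\circ$, the conditions on each other $Q_i$ stay independent when the simple point $b$ is made double. The gradients $dQ_i(b)$, $i<m$, can therefore be the rows of any $(m-1)\times(n-1)$ matrix $B$.

The Hessian of $G$ at $(\mathbf e_m,b)$ is
$$\begin{pmatrix}0&B\\B^T&C\end{pmatrix}.$$
Since $m\le n$, we can choose $B$ with $BC^{-1}B^T$ invertible, which makes this Hessian invertible. Proposition 1 completes both inductions. ∎

### S9. Proofs of Theorem 2 and the Corollaries

*Proof of Theorem 2.* Suppose a component $v$ has no zero entry. Then
$$v_\alpha^2=\frac{(v_\alpha v_\beta)(v_\alpha v_\gamma)}{v_\beta v_\gamma}$$
for distinct pixels $\alpha,\beta,\gamma$, so the off-diagonal products determine $v$ up to sign. The map defined by $V$ is therefore birational from $\mathbb P$ onto a variety $X\subset\mathbb P^{N-1}$, and it is a local isomorphism at general points. By Theorem 1, $\dim\sigma_R(X)=\min(RD,N)-1$ for every $R$.

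In part 1, $V$ is $R$-nodal by Sections S7 and S8. Fact 1 shows that $X$ is $R$-identifiable.

In part 2, take a general point $(a,b)$ and quadrics $q(x)$ and $q'(y)$ with kernels $\mathbb Ca$ and $\mathbb Cb$. The form $q(x)y_1y_2+x_1x_2q'(y)$ belongs to $V$ and has a node at $(a,b)$. Hence the Gauss map of $X$ is generically finite, and Fact 2 shows that $X$ is $R$-identifiable.

In both cases, a general point of $\sigma_R(X)$ lies outside $\sigma_{R-1}(X)$. In any decomposition of it into $R$ components, the images of the components under $\Phi_\delta$ are therefore linearly independent. These images are then unique, and each determines its component up to sign.

For part 3, the $R$-tuples of nonzero real components form a manifold of dimension $RD$. Near almost every point, $\Phi_\delta$ has constant rank $N<RD$, so its fibre is a manifold of positive dimension. If $\delta=1$, Theorem 1 shows that $\Phi_0$ has strictly larger rank than $\Phi_1$ there. The differential of the diagonal sums is thus nonzero on the tangent space of the fibre, and the noise variances vary. ∎

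*Proof of Corollary 1.* For $m\ge4$, apply Theorem 1. For $m=2,3$, we recall the known obstruction. Any $mn-1$ points lie on a nonzero bilinear form, whose square is singular at all of them. However, $(mn-1)(m+n-1)\ge N$, so the parameter count predicts no such form. ∎

*Proof of Corollary 2.* Here $N=L^2(L-1)(L+3)/4$ and $D=2L-1$. Lemma 4 excludes $RD=N$. Apply parts 1 and 3 of Theorem 2. ∎

*Proof of Corollary 3.* Let $\hat{\mathcal C}$ be the fitted tensor. On the off-diagonal entries,
$$\|\hat{\mathcal C}-\mathcal C\|_F\le2\|\bar{\mathcal C}-\mathcal C\|_F=O_p(M^{-1/2}).$$
The set $\Theta$ is compact, so Corollary 2 gives consistency up to order and signs. By Theorem 1, $\Phi_1$ is an immersion at the true tuple of components, so it has a Lipschitz local inverse on its image. This gives the rate. Finally, $F$ is a Lipschitz function of the components that is unchanged by reordering and sign changes. ∎
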